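# Relaxed Observability Is Exact for Almost Every Input: Accessible Analytic Systems under Sensor Spoofing Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Secure safety filters for nonlinear systems assume that the sensors left after some are removed determine the state, either exactly or up to an error δ. This paper asks how much weaker the second assumption is. We consider sampled-data systems on $\mathbb R^n$ that are analytic and accessible from every state in a fixed number of steps. For these systems, any finite δ implies exact observability for almost every input sequence, on a window of explicit length. Radially unbounded sensors already suffice. If the error stays bounded after any $2s$ sensors are removed, we obtain an always feasible filter against $s$ spoofed sensors, provided that the initial and safe sets are compact, the barrier condition has a margin, and the model error is small. For systems that are only continuously differentiable, we prove exact distinguishability on every ball of approximate controllability whose radius exceeds δ. This threshold is sharp.

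## I. Introduction

A controller whose sensors may be spoofed must rely on redundancy. The state of a linear system can be recovered despite $s$ corrupted sensors exactly when the system remains observable after any $2s$ sensors are removed [2], [3]. Such sparse observability conditions underlie much of the later work, including results for differentially flat systems [4] and safety filters for linear systems [5]. See [6] for a recent survey.

Tan, Ong, Tabuada and Ames [1] developed two parallel theories for sampled-data nonlinear systems. The first assumes that the remaining sensors determine the state exactly. Since this is hard to meet, the second assumes only that they confine the state to a ball of radius δ. The second theory gives weaker conclusions. Even with redundancy $2s$, the error bound is $4\delta$, the barrier constraint is tightened in proportion to δ, and feasibility of the filter has to be assumed.

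We ask whether this residual ambiguity can be permanent: *can a system reveal its state up to a bounded error and hide the rest, whatever input is applied?* A linear system cannot, because a bounded subspace is trivial. A nonlinear system without control can, as $\dot x=0$, $y=x^3-3x$ shows. We prove that control restores the linear behavior.

1. For analytic systems on $\mathbb R^n$ that are accessible from every state in ν steps, bounded error on windows of length $l$ implies exact observability for almost every input sequence of length $(2n+1)(\max\{l,n+\nu\}+\nu)$ (Theorem 1). The size of δ plays no role.
2. For such systems with redundancy $2s$, a filter with finitely many input values is always feasible and almost minimally invasive (Theorem 2). This requires compact initial and safe sets, a barrier margin and a small model error, but δ may exceed the size of the safe set.
3. For $C^1$ systems, exact distinguishability holds on any ball of approximate controllability of radius $R>\delta$, and can fail when $R=\delta$ (Theorem 3 and Example 3).

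Several classical results are related. The rank condition of Hermann and Krener [7] gives local observability. Takens [8] and Aeyels [9] obtain global observability, but for generic systems or sensors, whereas ours are prescribed. Universal input theorems [10], [11] separate those states already known to be distinguishable. We use Sontag's dimension count [11] in the last step of Theorem 1.

The closest work is Sussmann's theorem that closed equivalence relations preserved by a transitive family of complete flows define fiber bundles [12]. Borel and Serre [13] showed that $\mathbb R^n$ has no nontrivial fibration with compact fibers. Together these would give a continuous-time distinguishability statement in the spirit of Theorem 1, although we have not seen it recorded. That route uses backward flows and arbitrary switching times, and it gives no window length. Under sampling, indistinguishability is preserved only forward in time, so a different argument is needed. The degree argument for Theorem 3 is modeled on proofs of Newman's theorem on group actions with small orbits [14], [15].

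**Notation:** $\mathbb C_p^j$ is the set of $j$-element subsets of $\{1,\dots,p\}$. The map $c_\Gamma$ and the data $Y^\Gamma$ retain the sensors indexed by Γ. The closed ball with center $z$ and radius δ is $\mathbb B_\delta(z)$. "Null" and "almost every" refer to Lebesgue measure. We often use that a nonzero real analytic function on a connected open set has a null zero set.

## II. Problem Formulation

### A. Sampled-data systems under sensor attacks

Consider
$$\dot x=f(x,u),\qquad y=c(x)+e, \tag{1}$$
with $x\in\mathbb R^n$, $u\in\mathcal U\subseteq\mathbb R^m$ and $y,e\in\mathbb R^p$. The input is held constant between the sampling times $t_k=kT$. Throughout, $f(\cdot,u)$ and $c$ are $C^1$, and solutions with constant input exist on $[0,T]$. Write $F_u(x)=F(x,u)$ for the exact transition map over one period. Being a flow map, $F_u$ is injective and satisfies $\det DF_u>0$.

**Assumption 1 (Attack model).** The attack $e$ vanishes outside a fixed, unknown set of at most $s$ sensors and is otherwise arbitrary.

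For $U=(u_0,\dots,u_{l-1})\in\mathcal U^l$, put $F_U=F_{u_{l-1}}\circ\dots\circ F_{u_0}$ and
$$H_U^\Gamma(x)=\big(c_\Gamma(x),\ c_\Gamma(F_{u_0}(x)),\ \dots,\ c_\Gamma(F_U(x))\big).$$
The empty sequence is allowed. Given data $(U,Y)$, a state $z$ is a *plausible initial state* if $H_U^\Gamma(z)=Y^\Gamma$ for some $\Gamma\in\mathbb C_p^{p-s}$.

### B. Observability notions

Let $\Sigma_\Gamma$ denote the attack-free system with sensor set Γ.

**Definition 1 (δ-Bounded observability).** $\Sigma_\Gamma$ is *δ-bounded observable of order $l$* if, for every $U\in\mathcal U^l$, each level set of $H_U^\Gamma$ lies in a closed ball of radius δ.

The relaxed notion in [1] imposes this requirement on all disturbed trajectories of an approximate model. Those include the exact trajectories, so that notion implies Definition 1. Our main result needs even less.

**Definition 2 (Bounded observability).** Write $x\sim_l x'$ if $H_U^\Gamma(x)=H_U^\Gamma(x')$ for all $U\in\mathcal U^l$. $\Sigma_\Gamma$ is *boundedly observable of order $l$* if
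$$\{x':\ x'\sim_l x\text{ for some }x\in K\}$$
is bounded for every bounded $K\subset\mathbb R^n$.

Definition 1 implies Definition 2 for any finite δ. Definition 2 also holds, with $l=0$, whenever $\|c_\Gamma(x)\|\to\infty$ as $\|x\|\to\infty$. For $0\le r<p$, we add the prefix *$r$-sparse* to either property when it holds for every $\Gamma\in\mathbb C_p^{p-r}$.

**Definition 3 (Resolving input).** A sequence $U$ is *resolving* for Γ if $H_U^\Gamma$ is injective on $\mathbb R^n$ and its Jacobian has rank $n$ everywhere.

Along a resolving input, the inverse of $H_U^\Gamma$ is an exact observability map in the sense of [1].

For fixed Γ, let $\mathcal H_\ell$ be the family of functions $c_i\circ F_U$, where $i\in\Gamma$ and $U$ has length at most $\ell$. Let $\mathcal O_\ell(x)$ be the span of their differentials at $x$, viewed as row vectors. If $g\in\mathcal H_\ell$ and $V\in\mathcal U^j$, then $g\circ F_V\in\mathcal H_{\ell+j}$. Hence
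$$x\sim_{\ell+j}x'\ \Rightarrow\ F_V(x)\sim_\ell F_V(x'),\qquad 
\mathcal O_\ell(F_V(x))\,DF_V(x)\subseteq\mathcal O_{\ell+j}(x). \tag{2}$$

## III. From Relaxed to Exact Observability

This section uses the following assumption.

**Assumption 2 (Analyticity and accessibility).** The set $\mathcal U$ is open and connected, and $f$ and $c$ are real analytic. There is $\nu\ge1$ such that $\{F_V(x):V\in\mathcal U^\nu\}$ has nonempty interior for every $x\in\mathbb R^n$.

Then $F$ is jointly analytic. The input set may be arbitrarily small, and the system need not be controllable. We first show that the observability rank becomes constant after a known number of steps.

**Lemma 1.** *Under Assumption 2, there is $d$ such that $\dim\mathcal O_\ell(x)=d$ for all $x\in\mathbb R^n$ and all $\ell\ge n+\nu$.*

*Proof.* Let $d_\ell=\max_x\dim\mathcal O_\ell(x)$. A suitable Jacobian minor is a nonzero analytic function $\Delta_\ell$ such that $\dim\mathcal O_\ell=d_\ell$ wherever $\Delta_\ell\ne0$. If $d_\ell=0$, take $\Delta_\ell=1$.

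Suppose that $d_{\ell+1}=d_\ell$. Then $\mathcal O_{\ell+1}=\mathcal O_\ell$ wherever $\Delta_\ell\ne0$. Fix $u_0\in\mathcal U$. Since $F_{u_0}$ is an open map, there is $x$ with $\Delta_{\ell+2}(x)\ne0$ and $\Delta_\ell(F_{u_0}(x))\ne0$. By analyticity, $\Delta_\ell(F_u(x))\ne0$ for a dense set of $u$. For these $u$ and every $g\in\mathcal H_{\ell+1}$, (2) gives
$$D(g\circ F_u)(x)\in\mathcal O_\ell(F_u(x))\,DF_u(x)\subseteq\mathcal O_{\ell+1}(x).$$
By continuity, $D(g\circ F_u)(x)\in\mathcal O_{\ell+1}(x)$ for all $u$. Thus $\mathcal O_{\ell+2}(x)=\mathcal O_{\ell+1}(x)$ and $d_{\ell+2}=d_{\ell+1}$.

The sequence $d_\ell\in\{0,\dots,n\}$ therefore increases strictly until it becomes constant, so $d_\ell=d_n$ for $\ell\ge n$. Given any $x$, accessibility provides $V\in\mathcal U^\nu$ with $\Delta_n(F_V(x))\ne0$. By (2), $\dim\mathcal O_{n+\nu}(x)\ge d_n$. ∎

The next result is the geometric core of the argument. It involves no dynamics, which is why it applies to a finite window.

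**Proposition 1.** *Let $\mathcal H$ be a family of analytic functions on $\mathbb R^n$ whose differentials span a space of constant dimension $d$. Write $x\sim x'$ if $g(x)=g(x')$ for all $g\in\mathcal H$. Suppose that, for every bounded set, the union of the classes meeting it is bounded. Then $d=n$, and the set $E$ of points whose class is not a singleton is null.*

*Proof.* We proceed in three steps.

*Step 1: $d=n$.* If $d=0$, the only class is $\mathbb R^n$, which is unbounded. Suppose that $0<d<n$. Near any point, choose $d$ members of $\mathcal H$ with independent differentials and complete them to a cubical chart. Every member of $\mathcal H$ is constant on the slices where these $d$ coordinates are fixed, and distinct slices belong to distinct classes.

The classes are thus compact embedded submanifolds of dimension $n-d$, and their components are the leaves of a foliation. Each leaf meets each chart in at most one slice, so its holonomy is trivial. Reeb's local stability theorem [16] states that a compact leaf $L$ with trivial holonomy has arbitrarily small saturated neighborhoods foliated as the product of $L$ and a ball. Hence the leaf space $B$ is a connected Hausdorff manifold, and $\mathbb R^n\to B$ is a fiber bundle with compact connected fiber $L$.

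This contradicts the Borel–Serre theorem [13], whose argument is short in this case. The homotopy sequence shows that $B$ is simply connected. Use $\mathbb Z_2$ coefficients, and let $a$ be the largest degree with $H^a(B)\ne0$. The term $H^a(B)\otimes H^{n-d}(L)$ of the Serre spectral sequence is nonzero, and no nonzero differential enters or leaves it. Thus $H^{a+n-d}(\mathbb R^n)\ne0$, which is impossible.

*Step 2: local structure.* Let $\mathcal R=\{(x,x'):x\sim x'\}$, a closed set. Let $\mathcal R^\circ$ consist of the pairs that lie on the graph of a diffeomorphism between open subsets of $\mathbb R^n$, with that graph contained in $\mathcal R$. Composition and inversion show that $\mathcal R^\circ$ is an equivalence relation.

Fix $(a,b)\in\mathcal R$. By Step 1, some $G\in\mathcal H^n$ is a chart on a neighborhood $V_b$ of $b$. Since $G(a)=G(b)$, the analytic map $\psi=(G|_{V_b})^{-1}\circ G$ is defined on an open ball $V_a$ about $a$. We have
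$$\mathcal R\cap(V_a\times V_b)=\{(x,\psi(x)):x\in Z\}, \tag{3}$$
where $Z\subseteq V_a$ is the common zero set of the functions $g\circ\psi-g$, $g\in\mathcal H$. There are two cases.

- If $Z=V_a$, differentiating $g\circ\psi=g$ and using $d=n$ shows that $D\psi$ is invertible. Then all of (3) lies in $\mathcal R^\circ$.
- Otherwise $Z$ is null, and (3) does not meet $\mathcal R^\circ$.

It follows that $\mathcal R^\circ$ is closed and that its projection to the first factor is a local homeomorphism.

*Step 3: $\mathcal R^\circ$ is the diagonal.* The boundedness hypothesis makes this projection proper, so it is a finite covering. Since $\mathbb R^n$ is simply connected, $\mathcal R^\circ$ is the disjoint union of the graphs of finitely many smooth maps $\psi_1,\dots,\psi_q:\mathbb R^n\to\mathbb R^n$. Every continuous map on $\mathbb R^n$ with graph in $\mathcal R^\circ$ is one of them. They therefore include the identity and are closed under composition, and only the identity has a fixed point.

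By symmetry of $\mathcal R^\circ$, for each $i$ there is $j$ with $\psi_j(\psi_i(0))=0$, so $\psi_j\circ\psi_i$ is the identity. The maps thus form a finite group acting freely on $\mathbb R^n$. Such a group is trivial, since a group with a finite-dimensional classifying space is torsion-free [17, Prop. 2.45].

Every off-diagonal pair in $\mathcal R$ therefore falls under the second case of Step 2. Countably many boxes $V_a\times V_b$ cover these pairs, so $E$ lies in a countable union of null sets. ∎

To pass from a family of experiments to one input sequence, we adapt the dimension count of [11] to experiments performed consecutively, without resetting the state.

**Lemma 2.** *Let $P\subseteq\mathbb R^{2n}$ be open, and let $W$ be a connected open subset of a Euclidean space. Let $\Phi:P\times W\to P$ and $J:P\times W\to\mathbb R$ be analytic, with $J(z,\cdot)\not\equiv0$ for every $z$. For almost every $(V_0,\dots,V_{2n})\in W^{2n+1}$, no $z_0\in P$ satisfies*
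$$J(z_j,V_j)=0\quad\text{for }j=0,\dots,2n,\qquad\text{where }z_{j+1}=\Phi(z_j,V_j). \tag{4}$$

*Proof.* Let ∂ denote differentiation in the second argument. If $J(z,V)=0$, consider a derivative of least order that is nonzero at $V$. It provides a multi-index α and a coordinate $i$ with $\partial^\alpha J(z,V)=0$ and $\partial_i\partial^\alpha J(z,V)\ne0$. The solutions of (4) in $P\times W^{2n+1}$ are therefore covered by countably many sets of the form
$$\big\{\partial^{\alpha_j}J(z_j,V_j)=0,\quad \partial_{i_j}\partial^{\alpha_j}J(z_j,V_j)\ne0,\quad j=0,\dots,2n\big\}.$$
The point $z_j$ does not depend on $V_j,\dots,V_{2n}$. Hence the Jacobian of the $2n+1$ equations with respect to the coordinates $(V_j)_{i_j}$ is triangular with nonzero diagonal. Each of these sets is thus a manifold of dimension $\dim W^{2n+1}-1$, and its projection to $W^{2n+1}$ is null. ∎

**Theorem 1.** *Suppose that Assumption 2 holds and that (1) is $r$-sparse boundedly observable of order $l$. This includes $r$-sparse δ-bounded observability with any finite δ. Put*
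$$N=(2n+1)\big(\max\{l,\,n+\nu\}+\nu\big). \tag{5}$$
*Then almost every $U\in\mathcal U^N$ is resolving for every $\Gamma\in\mathbb C_p^{p-r}$.*

*Proof.* There are finitely many sets Γ, so fix one. Let $\ell=\max\{l,n+\nu\}$. By Lemma 1 and bounded observability, Proposition 1 applies to $\mathcal H_\ell$. Thus $\dim\mathcal O_\ell=n$ everywhere, and the $\sim_\ell$-class of every point outside a null set $E$ is a singleton.

Let $x\ne x'$. Accessibility gives $V\in\mathcal U^\nu$ with $F_V(x)\notin E$. Since $F_V(x)\ne F_V(x')$, these two states are not $\sim_\ell$-equivalent. By (2), $x\not\sim_{\ell+\nu}x'$.

We can now apply Lemma 2 twice, with $W=\mathcal U^{\ell+\nu}$. On $P=\{(x,x'):x\ne x'\}$, take
$$\Phi=(F_V(x),F_V(x')),\qquad J=\|H_V^\Gamma(x)-H_V^\Gamma(x')\|^2.$$
On $P=\{(x,v):v\ne0\}$, take
$$\Phi=(F_V(x),DF_V(x)v),\qquad J=\|DH_V^\Gamma(x)v\|^2.$$
Let $U$ be the concatenation of $V_0,\dots,V_{2n}$. If $H_U^\Gamma$ is not injective, (4) has a solution in the first application. If its Jacobian loses rank somewhere, (4) has a solution in the second. Both events are null. ∎

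The exceptional set of inputs does not depend on the state. For secure reconstruction, this leaves nothing between zero error and unbounded error.

**Corollary 1.** *Under Assumptions 1 and 2, with $p>2s$, exactly one of the following holds.*

1. *For some $N$ and almost every $U\in\mathcal U^N$, the true initial state is the only plausible one, for every initial state and every attack.*
2. *For every $l$, there are a bounded sequence $a_j$ and a sequence $b_j$ with $\|b_j\|\to\infty$ such that, under every $U\in\mathcal U^l$, an attacker can make $b_j$ plausible when the true initial state is $a_j$.*

*The first case holds whenever (1) is $2s$-sparse boundedly observable of some order.*

*Proof.* A plausible state and the true state produce the same outputs on at least $p-2s$ sensors. Under $2s$-sparse bounded observability, Theorem 1 therefore gives the first case.

Otherwise, for each $l$ there is $\Gamma\in\mathbb C_p^{p-2s}$ with pairs $a_j\sim_l b_j$, where $a_j$ is bounded and $\|b_j\|\to\infty$. The attacker chooses $s$ sensors outside Γ and reports on them the outputs generated from $b_j$. The data then agree with $b_j$ on $p-s$ sensors. Taking $l=N$ shows that the two cases are exclusive. ∎

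**Remark 1.** Suppose that Assumption 2 holds and each $|c_i|$ is radially unbounded, as for $c_i(x)=\|x-a_i\|^2$. Theorem 1 applies with $r=p-1$ and $N=(2n+1)(n+2\nu)$. Thus *any* $2s+1$ such sensors allow exact reconstruction under $s$ attacks, for almost every input. A growth condition replaces the global injectivity test for each sensor subset.

## IV. Feasibility of the Secure Safety Filter

Let $\mathcal C=\{x:h(x)\ge0\}$ with $h$ continuous. We use the zero-order barrier condition of [1]. Let γ be an extended class $\mathcal K$ function with $|\gamma(a)|\le|a|$. Let $\epsilon>0$ be such that, for $x\in\mathcal C$ and $u\in\mathcal U$, the inequality $h(F(x,u))\ge\epsilon$ keeps the solution in $\mathcal C$ throughout the sampling period. Define
$$\rho(x,u)=h(F(x,u))-h(x)+\gamma(h(x))-\epsilon .$$

**Assumption 3 (Barrier margin).** The set $\mathcal C$ is compact. There are a compact set $\mathcal U_0\subset\mathcal U$ and $\mu>0$ such that every $x\in\mathcal C$ has some $u\in\mathcal U_0$ with $\rho(x,u)\ge\mu$.

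As in the relaxed setting of [1], the filter uses a model $\hat F$ with $\|\hat F-F\|\le\bar w$. Given a compact set $K$, call $(z_{k-N},\dots,z_k)$ a *plausible trajectory* if

- $z_{k-N}\in K$;
- $\|z_{j+1}-\hat F(z_j,u_j)\|\le\bar w$ at each step;
- its outputs match the data in the window on some set of $p-s$ sensors.

Let $\mathcal X_k^k$ be the set of endpoints of plausible trajectories. Given finite input sets $\mathcal Q_0,\dots,\mathcal Q_{N-1}$, the filter for $k\ge N$ is
$$\begin{aligned}
u_k\in\ &\operatorname*{argmin}_{u\in\mathcal Q_{k\bmod N}}\ \|u-u_{\rm nom}(t_k)\|\\
\text{s.t. }\ &h(\hat F(z,u)+w)-h(z)\ge-\gamma(h(z))+\epsilon\quad\text{for all }z\in\mathcal X_k^k,\ \|w\|\le\bar w.
\end{aligned}\tag{6}$$
The finite sets are chosen so that neither the attacker nor the nominal controller can steer the input into the null set excluded by Theorem 1.

**Theorem 2.** *Suppose that Assumptions 1–3 hold, that $p>2s$, and that (1) is $2s$-sparse boundedly observable of order $l$. Let $N$ be given by (5), let $K_0$ be compact, and let $\eta>0$. There are finite sets $\mathcal Q_j\subset\mathcal U$, a compact set $K$, and constants $M,\bar w^*>0$ with the following property.*

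*If $\bar w\le\bar w^*$, $x_0\in K_0$, $u_k\in\mathcal Q_k$ for $k<N$, and $x_N\in\mathcal C$, then for every attack, every nominal input and every $k\ge N$:*

1. *$x_k\in\mathcal X_k^k\subseteq\mathbb B_{M\bar w}(x_k)$;*
2. *the filter (6) is feasible, and $x(t)\in\mathcal C$ on $[t_k,t_{k+1}]$;*
3. *$\|u_k-u_{\rm nom}(t_k)\|\le\|u-u_{\rm nom}(t_k)\|+\eta$ for every $u\in\mathcal U_0$ with $\rho(x_k,u)\ge\mu$.*

*Proof.* *Input sets.* Decrease η so that the closed η-neighborhood of $\mathcal U_0$ lies in $\mathcal U$, and so that $|\rho(x,u)-\rho(x,u')|\le\mu/2$ whenever $x\in\mathcal C$, $u\in\mathcal U_0$ and $\|u-u'\|\le\eta$. Take a finite $\eta/2$-net $\mathcal Q\subseteq\mathcal U_0$, and put $\mathcal Q_j=\mathcal Q+\xi_j$ with $\|\xi_j\|<\eta/2$.

Any $N$ consecutive inputs form an element of $\mathcal Q^N$ plus a cyclic shift of $(\xi_0,\dots,\xi_{N-1})$. There are finitely many such windows. By Theorem 1, for almost every choice of offsets, all of them are resolving for all $\Gamma\in\mathbb C_p^{p-2s}$. Fix such offsets.

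*Reconstruction error.* Let $K$ be a closed ball containing $\mathcal C$ and all states reachable from $K_0$ in at most $N$ steps with these inputs. There is $\alpha>0$ such that
$$\|H_U^\Gamma(x)-H_U^\Gamma(x')\|\ge\alpha\|x-x'\|,\qquad x,x'\in K, \tag{7}$$
for all the finitely many windows $U$ and sets Γ. Otherwise, a convergent sequence of pairs with difference quotient tending to zero would contradict either injectivity or the rank condition.

Let $\bar w\le1$. A plausible trajectory satisfies $\|z_{j+1}-F(z_j,u_j)\|\le2\bar w$. It therefore stays in a fixed ball, on which $c$ and the finitely many maps $F_u$ are Lipschitz. Its stacked states and outputs are thus within $M_1\bar w$ of those of the exact trajectory from $z_{k-N}$, for a constant $M_1$.

Suppose that $x_{k-N}\in K$. The true trajectory is then plausible. Any other plausible trajectory has the same outputs as the true one on some $\Gamma\in\mathbb C_p^{p-2s}$. By (7), $\|z_{k-N}-x_{k-N}\|\le M_1\bar w/\alpha$. Propagating over $N$ steps gives Statement 1, with $M$ independent of $k$ and $\bar w$.

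*Feasibility and safety.* By uniform continuity, choose $\bar w^*\in(0,1]$ such that
$$h(F(z,u)+v)-h(z)+\gamma(h(z))-\epsilon\ \ge\ \rho(x,u)-\mu/2 \tag{8}$$
whenever $x\in\mathcal C$, $u\in\bigcup_j\mathcal Q_j$, $\|z-x\|\le M\bar w^*$ and $\|v\|\le2\bar w^*$.

Assume inductively that $x_N,\dots,x_k\in\mathcal C$. Then $x_{k-N}\in K$, so Statement 1 holds. Take any $u\in\mathcal U_0$ with $\rho(x_k,u)\ge\mu$, and choose $u'\in\mathcal Q_{k\bmod N}$ within η of it. Then $\rho(x_k,u')\ge\mu/2$, and (8) shows that $u'$ is feasible. This proves feasibility and Statement 3.

Finally, take $z=x_k$ and $w=F(x_k,u_k)-\hat F(x_k,u_k)$ in (6). This gives $h(x_{k+1})\ge\epsilon$, which proves Statement 2 and completes the induction. ∎

**Remark 2.** The proof uses the bound on $\hat F-F$ only on a fixed compact set. It can therefore be met at a fixed sampling time by refining the integrator. The constants $M$ and $\bar w^*$ come from compactness, and we do not estimate them. As in [1], the guarantee starts once the first window has been filled.

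## V. A Sharp Threshold without Analyticity

Theorem 1 is false for $C^\infty$ sensors (Example 3). A local version survives, in which δ is compared with the size of a region where the system can be steered.

**Definition 4 (Approximate controllability).** An open ball Ω is a *ball of approximate controllability* if, for every $x\in\Omega$ and every nonempty open $O\subseteq\Omega$, some finite sequence $U$ satisfies $F_U(x)\in O$.

Trajectories may leave Ω on the way. The input set is now arbitrary and may be finite.

**Theorem 3.** *Let (1) satisfy the $C^1$ assumptions of Section II, and let Ω be a ball of approximate controllability of radius $R$. Suppose that $\Sigma_\Gamma$ is δ-bounded observable of some order $l$, with $\delta<R$. If Ω can be reached from $x$, then for every $x'\in\mathbb R^n\setminus\{x\}$ there is a finite sequence $U$ with $H_U^\Gamma(x)\ne H_U^\Gamma(x')$.*

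*Proof.* Center Ω at the origin. Put $\mathcal H=\bigcup_\ell\mathcal H_\ell$, let $\mathcal O(x)$ be the span of its differentials, and let $[x]$ be the class of $x$ under the relation ∼ defined by $\mathcal H$. This relation is closed, and its classes have diameter at most $2\delta$. By (2), for every $U$,
$$F_U\text{ maps }[x]\text{ injectively into }[F_U(x)],\qquad\dim\mathcal O(x)\ge\dim\mathcal O(F_U(x)). \tag{9}$$
It suffices to find a nonempty open set $W\subseteq\Omega$ whose points have singleton classes.

*Step 1: an estimator of degree one.* Fix $\delta_1\in(\delta,R)$ and $U\in\mathcal U^l$. Write $H=H_U^\Gamma$ and $K=\mathbb B_{R+2\delta}(0)$. For $y\in H(K)$, choose $z_y$ with $H^{-1}(y)\subseteq\mathbb B_\delta(z_y)$. The compact set $H(\{x\in K:\|x-z_y\|\ge\delta_1\})$ omits $y$. Let $O_y$ be its complement.

Choose finitely many smooth functions $\chi_i\ge0$, supported in sets $O_{y_i}$, whose sum is one on $H(K)$. The map
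$$b(x)=\sum_i\chi_i(H(x))\,z_{y_i}$$
is $C^1$, is constant on classes, and satisfies $\|b(x)-x\|<\delta_1$ on $K$.

Let $W=\{x\in\Omega:\|b(x)\|<R-\delta_1\}$. This open set is a union of classes. Indeed, if $x'\sim x\in W$, then $x'\in K$ and $\|x'\|<\|b(x)\|+\delta_1<R$.

By Sard's theorem, $b$ has a regular value $z$ with $\|z\|<R-\delta_1$. The linear homotopy from $b$ to the identity avoids $z$ on $\partial\Omega$. Hence $P=\Omega\cap b^{-1}(z)$ is a finite union of classes in $W$, and Brouwer degree gives
$$\sum_{a\in P}\operatorname{sgn}\det Db(a)=1. \tag{10}$$
In particular, $W$ is nonempty.

*Step 2: all classes in $W$ have the same size.* The open set where $\dim\mathcal O=n$ contains $P$. Every point of Ω can reach it, so (9) gives $\dim\mathcal O=n$ throughout Ω. Each point of Ω thus has a neighborhood on which some element of $\mathcal H^n$ is a chart. Such a neighborhood meets each class at most once. The classes in $W$ are therefore compact and discrete, hence finite.

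Take a class $\{a_1,\dots,a_j\}\subset W$, with disjoint neighborhoods $V_i\subset W$ and charts $G_i\in\mathcal H^n$. Closedness of ∼ and the diameter bound imply that $[x]\subset\bigcup_iV_i$ for $x$ near $a_1$. For these $x$ we have $|[x]|\le j$. So the subset of $W$ where $|[x]|$ takes its minimum value $q$ is open. Every point of $W$ can reach this subset, and (9) shows that $|[x]|=q$ throughout $W$.

*Step 3: this size is one.* Near $a_1$ we now have $[x]=\{\psi_1(x),\dots,\psi_q(x)\}$, where $\psi_i=(G_i|_{V_i})^{-1}\circ G_i$. Differentiating $g\circ\psi_i=g$ shows that, for all $a\sim a'$ in $W$, there is a matrix $A(a,a')$ with
$$Dg(a')\,A(a,a')=Dg(a)\qquad\text{for all }g\in\mathcal H. \tag{11}$$
Since $\dim\mathcal O=n$, this matrix is unique and invertible. Define
$$\sigma(a,a')=\operatorname{sgn}\det A(a,a'),\qquad S(a)=\sum_{a'\sim a}\sigma(a,a').$$
The function $S$ is locally constant, because $A(x,\psi_i(x))=D\psi_i(x)$.

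If $a$ and $F_V(a)$ lie in $W$, then $F_V$ maps $[a]$ onto $[F_V(a)]$ by Step 2. Applying (11) to the functions $g\circ F_V$ gives
$$A(F_V(a),F_V(a'))=DF_V(a')\,A(a,a')\,DF_V(a)^{-1}.$$
Since $\det DF_V>0$, we obtain $S(F_V(a))=S(a)$. Approximate controllability now makes $S$ constant on $W$.

By (11), $Db(a')A(a,a')=Db(a)$. Each class in $P$ therefore contributes $\pm S$ to (10), which forces $|S|=1$. Uniqueness in (11) also gives $A(a,a'')=A(a',a'')A(a,a')$, so $S(a)=\sigma(a,a')S(a')$. As $S$ is a nonzero constant, every $\sigma(a,a')$ equals one. Hence $q=S=1$. ∎

**Remark 3.** Suppose that the hypothesis holds for all $\Gamma\in\mathbb C_p^{p-2s}$ and that Ω can be reached from every state. Given $x\ne x'$, apply Theorem 3 to one Γ after another, each time to the current pair of states, and concatenate the inputs. After this finite sequence, no attack on $s$ sensors leaves $x'$ plausible when the true initial state is $x$.

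## VI. Examples

The first example shows what Theorem 2 gains. The others test the hypotheses.

**Example 1 (An error bound larger than the safe set).** Let $\dot x=u$ with $|u|<1$ and $T\le1$, and take $2s+1$ copies of the sensor $x^3-3x$. Every level set with more than one point lies in $[-2,2]$. The system is thus $2s$-sparse 2-bounded observable of order zero.

Under $u\equiv0$, the states $0$ and $\pm\sqrt3$ give the same outputs forever. Hence "almost every" cannot be replaced by "every" in Theorem 1, and no window length allows $\delta<\sqrt3$ in Definition 1.

Take $h(x)=1-|x|$, $\gamma(a)=a$ and $\epsilon=T/4$. The relaxed filter of [1] tightens the barrier constraint by at least δ. It then demands $h(F(x,u))>\sqrt3$, so it is never feasible. In contrast, the input $u=-x/2$ verifies Assumption 3 with $\mu=T/4$. Theorem 2 gives an always feasible filter with $N=9$.

**Example 2 (Accessibility).** Keep $y=x^3-3x$ and let
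$$\dot x=u\,\frac{(4-x^2)(x^2-1)}{1+y^2}.$$
This analytic system is accessible in one step from every state except $\pm1$ and $\pm2$. Since $4-y^2=(4-x^2)(x^2-1)^2$, the output obeys $\dot y=3u(4-y^2)/(1+y^2)$. No input distinguishes $0$ from $\pm\sqrt3$. Losing accessibility at four points is therefore enough to invalidate Theorem 1.

**Example 3 (Sharpness of the threshold).** Let $\dot x=-x+u$ with $x,u\in\mathbb R^n$ and $\|u\|<R$. A constant input $u$ drives the state toward $u$, so the open ball of radius $R$ about the origin is a ball of approximate controllability.

Let $c(x)=\chi(\|x\|)\,x$, where χ is smooth, vanishes on $[0,R]$, and is strictly increasing afterwards. The only level set that is not a singleton is $\mathbb B_R(0)$. The system is thus $R$-bounded observable of order zero. This ball is invariant, so no input distinguishes its points, and Theorem 3 fails at $\delta=R$. The dynamics are linear and accessible in one step, so Theorem 1 also fails for $C^\infty$ sensors.

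**Example 4 (The state space).** Consider a unicycle on $\mathbb R^2\times S^1$ that measures its squared distance from the origin. It is analytic and accessible, and the sensor is a proper function on this state space. Rotating position and heading together about the origin nevertheless leaves all outputs unchanged. The topology of $\mathbb R^n$ is therefore essential in Theorem 1.

## VII. Conclusion

For analytic sampled-data systems on $\mathbb R^n$ that are accessible everywhere in a fixed number of steps, relaxed sparse observability implies exact sparse observability, after lengthening the window and discarding a null set of inputs. With redundancy $2s$ and the compactness, margin and accuracy conditions of Theorem 2, a filter can avoid that null set and remain feasible regardless of δ. For $C^1$ systems, exact distinguishability holds on balls of approximate controllability of radius greater than δ, and this bound is sharp. We have not determined the shortest possible window or bounded the constant $M$.
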